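\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\av}[1]{\|#1\|_{\mathrm{av}}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\begin{document}

\title{Strong convergence of the relaxed inertial alternating minimization algorithm without multipliers or feasibility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
The three-block alternating minimization algorithm (AMA) treats linearly constrained separable convex problems in which the first block is strongly convex. Yang, Tang and Peng introduced a relaxed inertial version and proved that its first block converges strongly when the Lagrangian has a saddle point. In this paper, we assume only that the closest feasible problem has a finite value and no duality gap. The constraints may be inconsistent, and neither optimal value has to be attained. If there are finitely many scalar constraints, we prove that the whole sequence of first blocks still converges strongly to the optimal one. In general Hilbert spaces, the same holds when a regularized duality gap $E(T)$ is $o(1/\log^2T)$. Both results come with error bounds. Finally, we show that the logarithmic condition is sharp: convergence can fail when $E(T)=O(1/\log^2T)$, and the first block can be unbounded on a solvable problem with no duality gap.

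\section{Introduction}

Splitting methods solve a separable convex problem by working on one block of variables at a time. We consider the three-block problem
\begin{equation}\label{prob}
\min_{x_1,x_2,x_3}\ f_1(x_1)+f_2(x_2)+f_3(x_3)\quad\text{s.t.}\quad L_1x_1+L_2x_2+L_3x_3=b.
\end{equation}
Here $H$ and $H_i$ are real Hilbert spaces, each $f_i:H_i\to(-\infty,+\infty]$ is proper, convex and lower semicontinuous, each $L_i:H_i\to H$ is bounded and linear, and $b\in H$.

The direct three-block extension of the alternating direction method of multipliers (ADMM) can diverge \cite{CHYY}. When $f_1$ is $\mu$-strongly convex, Davis and Yin \cite{DY} obtained a convergent scheme that extends the alternating minimization algorithm (AMA) of Tseng \cite{Tseng}. Yang, Tang and Peng \cite{YTP} added relaxation and inertia, using the splitting of \cite{CTY}. Their main theorem \cite[Theorem 3.1]{YTP} gives strong convergence of the first block and weak convergence of the other variables for penalties $\gamma<2\beta$, where $\beta=\mu/\|L_1\|^2$. The range of the underlying splitting is now known to extend to $\gamma<4\beta$ \cite{AT,DP}, and the conditions on inertia have been refined \cite{MFP}. Applied to \eqref{prob}, all these results need a saddle point of the Lagrangian. For this purpose, \cite{YTP} assumes that a solution exists and that a constraint qualification holds.

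Less is known without a saddle point. For Douglas--Rachford splitting and two-block ADMM in finite dimensions, Ryu, Liu and Yin \cite{RLY} showed that strong duality gives asymptotic feasibility and identifies the mean and the lower limit of the objective values. Bauschke and Moursi \cite{BM} proved weak convergence of the Douglas--Rachford shadow sequence on inconsistent problems, assuming in particular that a shifted optimality system is solvable. The augmented Lagrangian method is known to solve the closest feasible problem under mild assumptions \cite{CG,ACT}. That method, like two-block AMA, is an ascent method for the dual, and under strong convexity the dual error controls the error in the first block (compare \cite{BT}). This argument is not available for three-block AMA, whose multipliers need not even be dual feasible.

Our aim is to determine when the strong convergence in \cite[Theorem 3.1]{YTP} survives the loss of the saddle point. We keep the algorithm unchanged and assume that the closest feasible problem has a finite value and no duality gap. The contributions are the following.
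(i) If $\dim H<\infty$, the first block converges strongly. No feasibility, attainment, boundedness or qualification condition is imposed on \eqref{prob}.
(ii) If $\dim H=\infty$, the error bound loses a factor $\log k$, and convergence holds under a logarithmic condition on the duality gap.
(iii) The factor $\log k$ and the logarithmic condition are sharp.
To our knowledge, these results are new even for the scheme of Davis and Yin. They hold for every choice of parameters allowed in \cite[Theorem 3.1]{YTP}.

Section 2 collects two lemmas. Section 3 contains the algorithm and the convergence theorem. Section 4 constructs the counterexamples. Section 5 concludes with two open questions.

\section{Preliminaries}

We use the standard notation of convex analysis \cite{BC}. In particular, $\iota_{\mathcal C}$ is the indicator function of a set $\mathcal C$. A function $f$ is $\mu$-strongly convex if $f-\frac\mu2\|\cdot\|^2$ is convex. In that case
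\[
f(x')\ge f(x)+\ip{u}{x'-x}+\tfrac\mu2\|x'-x\|^2\qquad\text{for all }u\in\partial f(x).
\]
For a function $\varphi$ of a real variable, we write $\Delta_T\varphi(t)=\varphi(t+T)-\varphi(t)$.

\begin{lemma}[Opial; see \cite{BC}]\label{opial}
Let $Y\subset H$ be nonempty. If $\|y^k-y\|$ converges for each $y\in Y$, and all weak sequential cluster points of $\{y^k\}$ lie in $Y$, then $\{y^k\}$ converges weakly to a point of $Y$.
\end{lemma}

The dimension of $H$ enters our analysis only through the next lemma. It rests on the familiar trace bound for the rank of a matrix (see, e.g., \cite{Alon}).

\begin{lemma}\label{rank}
Let $Z_0,\dots,Z_J$ be random vectors in $\mathbb R^n$, and let $z_0,\dots,z_J\ge0$ be constants. Suppose that $z_i\le\|Z_i\|\le1$, and that $\mathbb E|\ip{Z_i}{Z_j}|\le2^{-|i-j|/4}$ for $i\ne j$. Then $\sum_iz_i\le42n$.
\end{lemma}

\begin{proof}
Fix $z\in(0,1)$ and let $M=\lceil8\log_2(2/z)\rceil$. Suppose that a residue class modulo $M$ contains exactly $N\ge1$ indices with $z_i>z$. Let $\Gamma$ be the Gram matrix of the corresponding unit vectors $Z_i/\|Z_i\|$. Since $|\Gamma_{ij}|\le1$,
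\[
\mathbb E\sum_{i\ne j}\Gamma_{ij}^2\le\frac{2N}{z^2}\sum_{m\ge1}2^{-mM/4}\le\frac{4N}{z^2}2^{-M/4}\le N.
\]
Taking expectations in $N^2=(\operatorname{tr}\Gamma)^2\le n\operatorname{tr}(\Gamma^2)$ gives $N\le2n$. Hence
\[
\sum_iz_i=\int_0^1\#\{i:z_i>z\}\,dz\le2n\int_0^1\big(9+8\log_2(1/z)\big)\,dz\le42n.\qedhere
\]
\end{proof}

\section{Relaxed inertial three-block AMA for problems without a saddle point}

For $x=(x_1,x_2,x_3)$, put $F(x)=\sum_if_i(x_i)$ and $Lx=\sum_iL_ix_i$. Let $\bar r$ be the element of least norm in the closure of the convex set $L(\dom F)-b$. Then
\begin{equation}\label{proj}
\ip{\bar r}{Lx-b-\bar r}\ge0\qquad\text{for all }x\in\dom F.
\end{equation}
As in \cite{CG,ACT}, the closest feasible problem is
\begin{equation}\tag{P}
v(P)=\inf\{F(x):Lx=b+\bar r\}.
\end{equation}
If \eqref{prob} is feasible, then $\bar r=0$ and (P) is \eqref{prob} itself. The Lagrangian, the dual function and the dual value of (P) are
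\[
\mathcal L(x,w)=F(x)-\ip{w}{Lx-b-\bar r},\qquad d(w)=\inf_x\mathcal L(x,w),\qquad v(D)=\sup_wd(w).
\]
The algorithm of \cite{YTP} uses only the data of \eqref{prob}, and not $\bar r$.

\medskip\noindent\textbf{Algorithm 1} (relaxed inertial three-block AMA). Choose $w^0\in H$ and $x_3^0\in H_3$, and set $p^0=0$. For $k\ge0$, compute
\begin{align*}
x_1^{k+1}&=\arg\min_{x_1}\{f_1(x_1)-\ip{w^k}{L_1x_1}\},\\
x_2^{k+1}&\in\arg\min_{x_2}\{f_2(x_2)-\ip{w^k}{L_2x_2}+\tfrac\gamma2\|L_1x_1^{k+1}+L_2x_2+L_3x_3^k-b\|^2\},\\
X^k&=(x_1^{k+1},x_2^{k+1},x_3^k),\qquad r^k=LX^k-b,\\
x_3^{k+1}&\in\arg\min_{x_3}\{f_3(x_3)-\ip{w^k+\alpha_{k+1}p^k}{L_3x_3}+\tfrac\gamma2\|L_3(x_3-x_3^k)+(1+\alpha_{k+1})\lambda_kr^k\|^2\},\\
w^{k+1}&=w^k+\alpha_{k+1}p^k-\gamma\big(L_3(x_3^{k+1}-x_3^k)+(1+\alpha_{k+1})\lambda_kr^k\big),\\
p^{k+1}&=\alpha_{k+1}(p^k-\gamma\lambda_kr^k).
\end{align*}

We work under three assumptions.

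(A1) $f_1$ is $\mu$-strongly convex with $\mu>0$, $L_1\ne0$, and the subproblems have solutions. The last requirement is automatic if $L_2$ and $L_3$ are bounded below, as in \cite{YTP}.

(A2) $v(P)=v(D)\in\mathbb R$.

(A3) With $\beta=\mu/\|L_1\|^2$, we have $0<\gamma<4\beta$, $0\le\alpha_k\le\alpha<1$, $0<\underline\lambda\le\lambda_k\le\bar\lambda$, and
\begin{equation}\label{par}
\bar\lambda\Big(1+\frac{2\alpha^2}{1-\alpha}+\frac{\alpha^2}2\Big)<\Big(2-\frac\gamma{2\beta}\Big)(1-\alpha).
\end{equation}
If $\alpha_k\equiv\alpha$ and $\lambda_k\equiv\bar\lambda$, the term $\alpha^2/2$ may be omitted.

\medskip
Problem (P) need not have a solution, but it has an optimal first block. Indeed, if $x$ and $x'$ are feasible for (P), evaluating $F$ at their midpoint gives $\frac\mu4\|x_1-x_1'\|^2\le F(x)+F(x')-2v(P)$. So the first components of all minimizing sequences converge to one point $x_1^*$, and
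\begin{equation}\label{xstar}
\tfrac\mu4\|x_1-x_1^*\|^2\le F(x)-v(P)\qquad\text{whenever }Lx=b+\bar r.
\end{equation}
Every solution of (P) has first component $x_1^*$.

Our bounds involve the regularized duality gap
\[
E(T)=\inf\Big\{F(x)-d(w)+\frac{1+\|w\|^2+\|L_3x_3\|^2}{T}:\ Lx=b+\bar r,\ w\in H\Big\},\qquad T>0.
\]
By (A2), $E(T)$ decreases to $0$ as $T\to\infty$. The function $TE(T)$ is nondecreasing and at least $1$. In particular, multiplying $T$ by a constant changes $E(T)$ by at most a constant factor. If $\mathcal L$ has a saddle point, then $E(T)=O(1/T)$.

The proof compares the trajectory with its own time shifts, since there is no fixed point to compare it with. This bounds the differences between averages of the first block over dyadic windows. There are $O(\log k)$ relevant windows, and in finite dimensions their total contribution is comparable to that of a single one.

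\begin{theorem}\label{main}
Suppose that (A1)--(A3) hold, and consider any sequence generated by Algorithm 1. There is a constant $C$, independent of $k\ge1$, for which the following statements hold.

{\rm(i)} If $\dim H<\infty$, then $x_1^k\to x_1^*$ strongly, and
\[
\|x_1^{k+1}-x_1^*\|\le C\,E(\sqrt k)^{1/2}.
\]

{\rm(ii)} For arbitrary $H$,
\[
\|x_1^{k+1}-x_1^*\|\le C\log(k+1)\,E(\sqrt k)^{1/2}.
\]
Thus $x_1^k\to x_1^*$ strongly if $E(T)=o(1/\log^2T)$.

{\rm(iii)} For arbitrary $H$, we have $\|r^k-\bar r\|^2\le CE(\sqrt k)/\sqrt k$, and
\[
\frac1k\sum_{j=1}^k\|x_1^{j+1}-x_1^*\|^2\le CE(k),\qquad\frac1k\sum_{j=1}^k|F(X^j)-v(P)|\to0.
\]

{\rm(iv)} If $\bar r=0$, $\mathcal L$ has a saddle point, and $L_2,L_3$ are bounded below, then $(X^k,w^k)$ converges weakly to a saddle point and $F(X^k)\to v(P)$.
\end{theorem}

\begin{proof}
The letter $C$ denotes constants that depend only on the problem, the parameters and the first iterates. Dividing $f_i$, $w^k$ and $p^k$ by $\gamma$ replaces $(\gamma,\beta)$ by $(1,\beta/\gamma)$ and changes $E$ by a bounded factor. We therefore take $\gamma=1$.

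Choose $0<\rho<2-1/(2\beta)$ so that \eqref{par} still holds with $\rho$ in place of $2-1/(2\beta)$. Put
\[
\ell_k=\lambda_k/\rho,\qquad\bar\ell=\bar\lambda/\rho,\qquad\theta=\alpha/(1-\alpha),\qquad\bar m=\theta\bar\ell.
\]
Then
\begin{equation}\label{par2}
\bar\ell+2\alpha\bar m+\alpha^2\bar\ell/2<1-\alpha,
\end{equation}
where the third term is absent for constant parameters. In both cases $\theta\bar m<1/2$ and $\bar m+\bar\ell<1$.

\step{Step 1. Two basic inequalities.}
Define
\[
y^k=w^k+L_3x_3^k-b,\quad\xi^k=x_1^{k+1},\quad g^k=\rho r^k,\quad\bar g=\rho\bar r,\quad\tilde g^k=g^k-\bar g,\quad\pi_k=\ip{\bar g}{\tilde g^k}.
\]
By \eqref{proj}, $\pi_k\ge0$. The last two updates of Algorithm 1 become
\begin{equation}\label{dyn}
p^{k+1}=\alpha_{k+1}(p^k-\ell_kg^k),\qquad y^{k+1}=y^k+p^{k+1}-\ell_kg^k.
\end{equation}
From now on $k\ge1$. The subproblems give $L_1^*w^k\in\partial f_1(\xi^k)$, $L_2^*(w^k-r^k)\in\partial f_2(x_2^{k+1})$ and $L_3^*w^k\in\partial f_3(x_3^k)$. Hence, for $x\in\dom F$,
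\begin{equation}\label{sub}
F(X^k)-F(x)+\tfrac\mu2\|\xi^k-x_1\|^2\le\ip{w^k}{L(X^k-x)}-\ip{r^k}{L_2(x_2^{k+1}-x_2)}.
\end{equation}
Let $Q(r,\xi)=\|r\|^2-\ip{r}{L_1\xi}+\mu\|\xi\|^2$. Since $1-\rho/2>\|L_1\|^2/(4\mu)$, there is $\nu>0$ such that
\[
2\rho\,Q(r,\xi)\ge(1+2\nu)\|\rho r\|^2+2\nu\|\xi\|^2.
\]
Add \eqref{sub} with $x=X^j$ to the same inequality with $j$ and $k$ exchanged, and eliminate $L_2$ by the definition of the residuals. This gives $\ip{y^j-y^k}{r^j-r^k}\ge Q(r^j-r^k,\xi^j-\xi^k)$, so
\begin{equation}\label{mono}
2\ip{y^j-y^k}{g^j-g^k}\ge(1+2\nu)\|g^j-g^k\|^2+2\nu\|\xi^j-\xi^k\|^2.
\end{equation}

Next, take $\bar x$ and $\bar w$ with $L\bar x=b+\bar r$ and $\delta:=F(\bar x)-d(\bar w)<\infty$. Applying \eqref{proj} to $(\bar x_1,x_2^{k+1},\bar x_3)$ gives $\ip{\bar r}{L_2(x_2^{k+1}-\bar x_2)}\ge0$. So, for $x=\bar x$, we may replace $r^k$ by $r^k-\bar r$ in the last term of \eqref{sub}. Eliminating $L_2$ again, we get
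\begin{equation}\label{upper}
F(X^k)-F(\bar x)\le\ip{y^k-L_3\bar x_3+b}{r^k-\bar r}-Q(r^k-\bar r,\xi^k-\bar x_1)+\tfrac\mu2\|\xi^k-\bar x_1\|^2.
\end{equation}
Let $\hat x_1$ minimize $f_1-\ip{\bar w}{L_1\cdot}$. By separability, $\mathcal L(x,\bar w)\ge d(\bar w)+\frac\mu2\|x_1-\hat x_1\|^2$ for all $x$. Thus $\frac\mu2\|\bar x_1-\hat x_1\|^2\le\delta$, and
\begin{equation}\label{lower}
F(X^k)\ge d(\bar w)+\ip{\bar w}{r^k-\bar r}+\tfrac\mu2\|\xi^k-\hat x_1\|^2.
\end{equation}
With $\bar y=\bar w+L_3\bar x_3-b$, these inequalities yield
\[
\ip{y^k-\bar y}{r^k-\bar r}\ge Q(r^k-\bar r,\xi^k-\bar x_1)-\delta-\sqrt{2\mu\delta}\,\|\xi^k-\bar x_1\|.
\]
By \eqref{xstar}, $\|\bar x_1-x_1^*\|^2\le4\delta/\mu$. Young's inequality now gives
\begin{equation}\label{gap}
2\ip{y^k-\bar y}{\tilde g^k}\ge(1+2\nu)\|\tilde g^k\|^2+\nu\|\xi^k-x_1^*\|^2-C\delta,
\end{equation}
where $C$ does not depend on $(\bar x,\bar w)$.

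\step{Step 2. A decreasing energy.}
Let $m_1=\bar m$ and $m_{k+1}=\alpha_{k+1}(m_k+\ell_k)$, so that $0\le m_k\le\bar m$. Put
\begin{gather*}
e^k=p^k+m_kg^k,\qquad q^k=g^{k+1}-g^k,\qquad D_k=\|q^k\|^2+\|\xi^{k+1}-\xi^k\|^2+\|e^k\|^2,\\
G_k=\|g^k\|^2-\|\bar g\|^2=\|\tilde g^k\|^2+2\pi_k.
\end{gather*}
We construct numbers $V_k$ such that
\begin{equation}\label{V}
V_k\ge G_k,\qquad D_k\le C(V_k-V_{k+1}),\qquad V_{k+1}-G_{k+1}\le CD_k.
\end{equation}
Fix $k$. Write $a=\alpha_{k+1}$, drop the index from $m_k,\ell_k,e^k,q^k$, and let $n=m+\ell$ and $\tau=an+\ell$. Both $n$ and $\tau$ lie in $[\underline\lambda/\rho,1]$. By \eqref{dyn},
\[
e^{k+1}=a(e+nq),\qquad y^{k+1}-y^k=ae-\tau g^k.
\]
Set $R_k=\|q^k\|^2+\|\xi^{k+1}-\xi^k\|^2$. Inequality \eqref{mono} with $j=k+1$ gives
\begin{align}
\tau(G_{k+1}-G_k)+2\nu R_k&\le2a\ip{q}{e}-(1-\tau)\|q\|^2\notag\\
&=\frac an\big(\|e+nq\|^2-\|e\|^2\big)-(1-\ell)\|q\|^2.\label{onestep}
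\end{align}
We seek weights $\kappa_k\ge0$ for which $W_k=G_k+\kappa_k\|e^k\|^2$ satisfies
\begin{equation}\label{W}
W_{k+1}\le W_k-2\nu R_k.
\end{equation}
If $m_k=0$, then $\alpha_k=0$ and $e^k=0$. In that case we put $\kappa_k=\infty$ and $\kappa_k\|e^k\|^2=0$. For $a=0$, \eqref{W} follows directly from \eqref{onestep}. For $a>0$, it follows provided that
\[
(1+\kappa_{k+1}an\tau)\|e+nq\|^2\le\Big(1+\frac{\kappa_kn\tau}a\Big)\|e\|^2+\frac{1-\ell}{an}\|nq\|^2.
\]
By the Cauchy--Schwarz inequality, it suffices to have
\begin{equation}\label{CS}
\frac{an}{1-\ell}+\frac1{1+\kappa_kn\tau/a}\le\frac1{1+\kappa_{k+1}an\tau}.
\end{equation}

For constant parameters, $m_k=\bar m$ and $n=\tau=\bar\ell/(1-\alpha)$. Take $\kappa_k=1/n^2$. Then \eqref{CS} is equivalent to $\bar\ell+2\alpha\bar m\le1-\alpha$, which holds.

For variable parameters, take $\kappa_k=\theta/(m_k(1-\theta m_k))$. The right side of \eqref{CS} equals $(1-\theta an)/(1+\theta\ell)$, which decreases in $a$. The left side increases in $a$, because $\tau/a=n+\ell/a$. So it is enough to check $a=\alpha$. With $c=1-\alpha-\alpha m>0$, \eqref{CS} then reads
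\[
\frac{mc}{mc+n\tau}\le\frac{c-\ell}{(1-\alpha+\alpha\ell)(1-\ell)}.
\]
Expanding shows that
\begin{multline*}
(c-\ell)(mc+n\tau)-mc(1-\alpha+\alpha\ell)(1-\ell)\\
=\ell\big[(m+(1+\alpha)\ell)(1-\alpha-2\alpha m-\ell)-\alpha^2m^2\ell\big].
\end{multline*}
This is nonnegative, since \eqref{par2} gives
\[
\alpha^2m^2\le\alpha^2\bar\ell\,\theta\bar m\le\alpha^2\bar\ell/2\le1-\alpha-2\alpha m-\ell.
\]
Hence \eqref{W} holds in all cases.

Finally, $\|e^{k+1}\|^2\le\alpha\|e^k\|^2+\theta\|q^k\|^2$ by Young's inequality, and $\kappa_{k+1}\|e^{k+1}\|^2\le C\|e+nq\|^2$ for either choice of weights. Therefore $V_k=W_k+\nu(1-\alpha)\|e^k\|^2$ satisfies \eqref{V}.

\step{Step 3. A continuous trajectory and its growth.}
We use the series of products of inertial parameters that appears in Attouch and Cabot \cite{AC}. Let
\[
\theta_k=\sum_{j>k}\alpha_{k+1}\cdots\alpha_j\le\theta,\qquad h_k=(1+\theta_k)\ell_k,\qquad t_1=0,\qquad t_{k+1}=t_k+h_k.
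\]
By \eqref{par2}, $\theta_km_k+h_k/2\le1/2$. In particular $\underline\lambda/\rho\le h_k\le1$, so $t_k$ is comparable to $k$ for $k\ge2$. Since $\theta_k=\alpha_{k+1}(1+\theta_{k+1})$, \eqref{dyn} shows that
\[
s^k=y^k+\theta_kp^k+(t_k+1)\bar g\qquad\text{satisfies}\qquad s^{k+1}=s^k-h_k\tilde g^k.
\]
Let $s$ be the piecewise affine function with $s(t_k)=s^k$. Regard $y,g,\tilde g,\xi,\pi,G,V$ as step functions that take their $k$th values on $I_k=[t_k,t_{k+1})$. On $I_k$, also set
\[
\tilde e(t)=\theta_ke^k,\qquad\sigma(t)=\theta_km_k+t-t_k,\qquad\chi(t)=t-t_k-h_k/2.
\]
Then $|\chi|\le1/2$, $\chi$ has mean zero on each $I_k$, and
\begin{equation}\label{rep}
s'=-\tilde g,\qquad s=y-\sigma g+\tilde e+(t+1)\bar g,\qquad0\le\sigma\le\tfrac12+\chi\le1.
\end{equation}
Summing \eqref{V} gives
\begin{equation}\label{tail}
\sum_{j\ge k}D_j+\int_t^\infty\big(V-G+\|\tilde e\|^2\big)\le CV(t)\qquad(t\in I_k).
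\end{equation}
By \eqref{rep} and \eqref{gap}, almost everywhere,
\begin{align}
\frac d{dt}\|s-\bar y\|^2&=-2\ip{y-\bar y}{\tilde g}+2\sigma\|\tilde g\|^2-2\ip{\tilde e}{\tilde g}-2(t+1-\sigma)\pi\notag\\
&\le2\chi\|\tilde g\|^2-\nu\|\tilde g\|^2-\nu\|\xi-x_1^*\|^2-2t\pi+C\delta+C\|\tilde e\|^2.\label{fejer}
\end{align}
The term with $\chi$ has integral zero on each $I_k$, and $s$ is Lipschitz because $\|\tilde g\|^2\le V_1$. Integrate \eqref{fejer} up to each $t_k\le T+1$, and take the infimum over $(\bar x,\bar w)$. For $T\ge1$, we obtain
\begin{equation}\label{growth}
\sup_{[0,T]}\|s\|^2+\int_0^T\big(\|\tilde g\|^2+\|\xi-x_1^*\|^2+t\pi\big)\,dt\le CTE(T).
\end{equation}
Since $G=\|\tilde g\|^2+2\pi$, \eqref{tail} and \eqref{growth} also give $TV(T)\le\int_0^TV\le CTE(T)$.

\step{Step 4. Comparison with time shifts.}
For $T>0$, define the nonnegative functions
\[
\psi_T=\|\Delta_Ts\|^2,\qquad\Pi_T(t)=\int_t^{t+T}\pi,\qquad\Psi_T=\psi_T+2T\Pi_T.
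\]
We claim that, for $0\le t\le t'$,
\begin{equation}\label{shift}
\Psi_T(t')+\nu\int_t^{t'}\big(\|\Delta_Tg\|^2+\|\Delta_T\xi\|^2\big)\le\Psi_T(t)+C(1+T)V(t).
\end{equation}
Write $\varphi=\|\Delta_Tg\|$. By \eqref{rep}, $\Psi_T'=-2\ip{\Delta_T(y-\sigma g+\tilde e)}{\Delta_Tg}$. Moreover,
\[
2\ip{\Delta_T(\sigma g)}{\Delta_Tg}=\big(\sigma+\sigma(\cdot+T)\big)\varphi^2+\Delta_T\sigma\,\Delta_TG.
\]
Together with \eqref{mono} and Young's inequality, this yields
\begin{equation}\label{dPsi}
\Psi_T'\le-\tfrac{5\nu}3\varphi^2-2\nu\|\Delta_T\xi\|^2+\big(\chi+\chi(\cdot+T)\big)\varphi^2+|\Delta_TG|+C\|\Delta_T\tilde e\|^2.
\end{equation}
Since $V$ is nonincreasing, $|\Delta_TG|\le-\Delta_TV+(V-G)+(V-G)(\cdot+T)$. By \eqref{tail}, the last two terms of \eqref{dPsi} have integral at most $C(1+T)V(t)$ over $[t,\infty)$.

To treat $\chi\varphi^2$, consider an interval $I_j\subset[t,t']$, and let $o_j$ be the oscillation of $\varphi$ on it. Then
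\[
\int_{I_j}\chi\varphi^2=\int_{I_j}\chi\Big(\varphi^2-\inf_{I_j}\varphi^2\Big)\le o_j\int_{I_j}\varphi\le\frac\nu3\int_{I_j}\varphi^2+Co_j^2.
\]
The number $o_j$ is at most the sum of the norms of the jumps of $g$ in the interiors of $I_j$ and $I_j+T$. The number of these jumps is bounded, and each jump is counted at most twice as $j$ varies. So $\sum_jo_j^2\le CV(t)$ by \eqref{tail}. The incomplete intervals at the two ends of $[t,t']$ contribute at most $CV(t)$, because $\varphi^2\le4V(t)$ there. The same argument on the intervals $I_j-T$ applies to $\chi(\cdot+T)\varphi^2$. This proves \eqref{shift}.

Let $T\ge1$ and $0<U\le T$. By Step 3, both $\Psi_U(T)$ and $TV(T)$ are at most $CTE(T)$. Hence \eqref{shift} gives
\begin{equation}\label{unif}
\sup_{t\ge T}\Psi_U(t)+\int_T^\infty\|\Delta_Ug\|^2\le CTE(T).
\end{equation}

\step{Step 5. Proof of (iii).}
We have $T\tilde g=-\Delta_Ts-\int_0^T\Delta_Ug\,dU$. For $T\ge2$, \eqref{unif} therefore implies
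\[
\int_{T^2/2}^{T^2}\|\tilde g\|^2\le\sup_{t\ge T}\psi_T(t)+\frac2T\int_0^T\!\!\int_T^\infty\|\Delta_Ug\|^2\,dt\,dU\le CTE(T).
\]
The integrals of $\pi$ and $V-G$ over $[T^2/2,T^2]$ are bounded, by \eqref{growth} and \eqref{tail}. Thus the same estimate holds with $V$ in place of $\|\tilde g\|^2$. As $V$ is nonincreasing,
\begin{equation}\label{rate}
V(t)\le CE(\sqrt t)/\sqrt t\qquad(t\ge1).
\end{equation}
The two bounds in (iii) follow from \eqref{rate} and \eqref{growth}.

For the objective values we follow the argument of \cite[Lemma 5]{RLY}. Since $r^k\to\bar r$, \eqref{lower} gives $\liminf F(X^k)\ge v(D)$. For fixed $\bar x$, \eqref{upper} and \eqref{rep} give, on $I_k$,
\[
\rho\big(F(X^k)-F(\bar x)\big)\le\ip{y^k}{\tilde g^k}+o(1)\le-\frac12\frac d{dt}\|s\|^2+o(1).
\]
Integrating, and then minimizing over $\bar x$, we get $\limsup t_{k+1}^{-1}\sum_{j\le k}h_j(F(X^j)-v(P))\le0$. The negative part of $F(X^j)-v(P)$ tends to zero by (A2). This completes (iii).

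\step{Step 6. Proof of (ii).}
We telescope averages over nested windows, as in Campanato's regularity argument \cite{Camp} and in the last-iterate analysis of \cite{SZ}. It suffices to consider $t=t_k\ge16$. Put
\[
\varepsilon=E(\sqrt t)^{1/2},\qquad T_i=2^i\sqrt t,\qquad A_i=\frac1{T_i}\int_t^{t+T_i}\xi\qquad(0\le i\le J),
\]
where $J$ is determined by $t/4<T_J\le t/2$. The shortest window contains at most $C\sqrt t$ jumps of $\xi$. Hence \eqref{tail}, \eqref{rate} and \eqref{growth} give
\[
\|\xi^k-A_0\|^2\le C\sqrt t\,V(t)\le C\varepsilon^2,\qquad\|A_J-x_1^*\|^2\le CE(2t)\le C\varepsilon^2.
\]
Let $\mathcal I=[t/2,t]$, and let $\av{\cdot}$ denote the mean absolute value over $\mathcal I$. By \eqref{growth}, $\int_{t/2}^{3t}\pi\le C\varepsilon^2$. Therefore
\begin{equation}\label{Pi}
\av{\Pi_T(\cdot+a)}\le C\varepsilon^2T/t\qquad(a\ge0,\ a+T\le2t).
\end{equation}
In particular, $\sum_{i\le J}2^{(J-i)/2}\Pi_{T_i}$ has mean at most $C\varepsilon^2$ on $\mathcal I$. By Markov's inequality, there is a set $\mathcal I'\subset\mathcal I$, of at least half the measure, on which $\Pi_{T_i}\le C\varepsilon^22^{-(J-i)/2}$ for all $i\le J$. Also $V(t/2)\le C\varepsilon^2/\sqrt t\le C\varepsilon^22^{-J}$.

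Define
\[
Z_i=\frac{\Delta_{T_i}s}{\varepsilon\sqrt{T_i}},\qquad z_i=\inf_{\mathcal I'}\|Z_i\|.
\]
By \eqref{unif}, $\|Z_i\|\le C$ on $\mathcal I$. For any $u\in\mathcal I'$, apply \eqref{shift} on $[u,t+T_i]$ to get
\[
\|A_{i+1}-A_i\|^2\le\frac1{4T_i}\int_t^{t+T_i}\|\Delta_{T_i}\xi\|^2\le C\big(\varepsilon^2\|Z_i(u)\|^2+\Pi_{T_i}(u)+V(t/2)\big).
\]
Thus $\|A_{i+1}-A_i\|\le C\varepsilon(z_i+2^{-(J-i)/4})$, and consequently
\begin{equation}\label{chain}
\|\xi^k-x_1^*\|\le C\varepsilon\Big(1+\sum_{i\le J}z_i\Big).
\end{equation}
Since $z_i\le C$ and $J\le C\log k$, this proves (ii).

\step{Step 7. Proof of (i).}
We show that the vectors $Z_i$ are almost orthogonal on average. First,
\begin{equation}\label{var}
\av{\Delta_T\psi_U(\cdot+a)}\le C\varepsilon^2T\qquad(\sqrt t\le T,U\le t/2,\quad0\le a\le t/2).
\end{equation}
Indeed, on $[t/2,\infty)$, \eqref{shift} and \eqref{rate} give $\Delta_T\Psi_U\le CUV(t/2)\le C\varepsilon^2T$. By \eqref{unif}, the mean of $\Delta_T\Psi_U(\cdot+a)$ over $\mathcal I$ is at least
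\[
-\frac{2T}t\sup_{[t/2,\infty)}\Psi_U\ge-C\varepsilon^2T.
\]
These two bounds prove \eqref{var} with $\Psi_U$ in place of $\psi_U$. The remaining term is $2U\Delta_T\Pi_U=2U(\Pi_T(\cdot+U)-\Pi_T)$, which is controlled by \eqref{Pi}.

Fix $j\le J$. Put $U=T_j$ and $K_i=\ip{\Delta_{T_i}s}{\Delta_Us}$ for $i\le j$. Let $i<j$ and $T=T_i$. Polarization gives
\[
2K_i=\psi_T+\psi_U-\psi_{U-T}(\cdot+T).
\]
Since $U-T\ge\sqrt t$, \eqref{var} implies $\av{\Delta_TK_i}\le C\varepsilon^2T$. From $\Delta_{2T}s=\Delta_Ts+\Delta_Ts(\cdot+T)$ we also obtain
\[
K_{i+1}-2K_i=\Delta_TK_i-\big\langle\Delta_Ts(\cdot+T),\ \Delta_Ts(\cdot+U)-\Delta_Ts\big\rangle.
\]
By \eqref{unif}, the last inner product has absolute value at most $C\varepsilon^2T$ on $\mathcal I$. Therefore
\[
\av{K_{i+1}/T_{i+1}-K_i/T_i}\le C\varepsilon^2.
\]
Moreover, $K_j/T_j=\psi_U/U\le C\varepsilon^2$ on $\mathcal I$. Summing over the scales, as in the classical estimate for Zygmund functions \cite{Zyg}, gives $\av{K_i}\le C\varepsilon^2(1+j-i)T_i$. In other words,
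\[
\av{\ip{Z_i}{Z_j}}\le C(1+j-i)2^{-(j-i)/2}\le C2^{-(j-i)/4}.
\]
Equip $\mathcal I'$ with normalized Lebesgue measure. After dividing all $Z_i$ and $z_i$ by a constant, Lemma \ref{rank} applies and yields $\sum_iz_i\le C\dim H$. Now \eqref{chain} proves (i).

\step{Step 8. Proof of (iv).}
Here $E(T)=O(1/T)$, so $\xi^k\to x_1^*$ by (ii). Let $Y$ be the set of points $\bar y=\bar w+L_3\bar x_3-b$, where $(\bar x,\bar w)$ is a saddle point. For such a pair $\delta=0$, and \eqref{fejer} gives $\|s^{k+1}-\bar y\|^2\le\|s^k-\bar y\|^2+CD_k$. Since $\sum D_k<\infty$ and $p^k=e^k-m_kg^k\to0$, the sequence $\|y^k-\bar y\|$ converges. Monotonicity of $\partial f_3$ gives
\begin{equation}\label{firm}
\|w^k-\bar w\|^2+\|L_3(x_3^k-\bar x_3)\|^2\le\|y^k-\bar y\|^2.
\end{equation}
As $r^k\to0$ and $L_2,L_3$ are bounded below, $(X^k,w^k)$ is bounded. By \eqref{upper} and \eqref{lower}, $F(X^k)\to v(P)$.

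Let $(x',w')$ be a weak cluster point of $(X^k,w^k)$. Then $Lx'=b$ and $F(x')\le v(P)$. Passing to the limit in \eqref{sub} gives $\mathcal L(x,w')\ge v(P)$ for all $x$. So $(x',w')$ is a saddle point, and $\{y^k\}$ converges weakly by Lemma \ref{opial}. All cluster points therefore have the same value of $w'+L_3x_3'$. The analogue of \eqref{firm} for two saddle points shows that they have the same $w'$ and $x_3'$. Finally $x_1'=x_1^*$, and the constraint determines $x_2'$.
\end{proof}

\begin{remark}
The parameters of \cite[Theorem 3.1]{YTP} satisfy (A3). There $\{\alpha_k\}$ is nondecreasing, $\gamma<2\beta\bar\varepsilon$ with $\bar\varepsilon\in(0,1)$, and one may take $\bar\lambda=(2-\bar\varepsilon)l$, where
\[
l=\frac{\delta-\alpha(A+\alpha\delta+\sigma)}{\delta(1+A+\alpha\delta+\sigma)}>0,\qquad A=\alpha(1+\alpha),\qquad\delta,\sigma>0.
\]
The inequality of arithmetic and geometric means gives $l(1+A)+2\alpha\sqrt{lA}<1-\alpha^2$. Hence $\sqrt{lA}<1-\alpha$, and so $\sqrt{lA}\ge lA/(1-\alpha)$. Substituting and dividing by $1+\alpha$, we find
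\[
l\Big(1+\frac{\alpha^2}{1+\alpha}+\frac{2\alpha^2}{1-\alpha}\Big)<1-\alpha,
\]
which implies \eqref{par}. For constant parameters, (A3) is the range obtained by combining \cite{AT} and \cite{MFP} when a saddle point exists. Part (iv) is included to show that the known weak convergence is retained. The main new assertions are (i) and (ii).
\end{remark}

\begin{remark}
Assumption (A2) can hold when neither feasibility nor a multiplier is available. For example, minimize $\frac12x_1^2-\sqrt{x_2}$ over $x\in\mathbb R_+^3$ subject to $x_1+x_2+x_3=b$, where $b\le0$. Then $\bar r=-b$ and $v(P)=0$. The dual function is $1/(4w)$ for $w<0$ and $-\infty$ otherwise, so $v(D)=0$ is not attained.
\end{remark}

Several algorithms are special cases. The choice $\alpha_k=0$ gives the relaxed three-block AMA, and (A3) becomes $0<\underline\lambda\le\lambda_k\le\bar\lambda<2-\gamma/(2\beta)$. Taking also $\lambda_k=1$ gives the scheme of Davis and Yin. Grouping the strongly convex blocks into $x_1$ covers their $m$-block scheme with $m-2$ strongly convex terms \cite{DY}.

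\section{Counterexamples in infinite dimensions}

We now show that Theorem \ref{main}(ii) is sharp, already for feasible and solvable problems and without relaxation or inertia.

\begin{theorem}\label{sharp}
For every $q>0$, there is an instance of \eqref{prob} in separable Hilbert spaces with the following properties.

{\rm(i)} $f_1=\frac12\|\cdot\|^2$, each $L_i$ is an isometry, $b=0$, and $x=0$ is a solution.

{\rm(ii)} $v(P)=v(D)=0$ and $E(T)=O((\log T)^{-2q})$.

{\rm(iii)} Algorithm 1 with $\gamma=1$, $\alpha_k=0$ and $\lambda_k=1$, started at zero, satisfies
\[
\limsup_{k\to\infty}\,(\log k)^{q-1}\|x_1^k-x_1^*\|>0.
\]
\end{theorem}

The proof occupies the next three subsections. It uses a discrete wave on a half-line with an absorbing boundary, and $x_1$ records the wave at the boundary. The initial profile is a logarithm, the standard unbounded function of bounded mean oscillation.

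\subsection{The basic problem}

Let $K=L^2(0,\infty)$ and $K_0=L^2(0,1)$. Let $\Lambda:K\to K_0$ be the restriction, let $(R\phi)(t)=\phi(t+1)$, and put $S=(I+R)/2$. Then $RR^*=I$ and $R^*R=I-\Lambda^*\Lambda$. Consequently,
\begin{equation}\label{ops}
S^*(I-S)+(I-S^*)S=\tfrac12\Lambda^*\Lambda,\qquad S(I-S^*)+(I-S)S^*=0.
\end{equation}
Given $\phi\in K$, define
\[
\phi^k=S^k\phi,\qquad\eta^k=(S^*)^k\phi,\qquad\zeta^0=0,\qquad\zeta^{k+1}=\Lambda\phi^k/\sqrt2,
\]
and let $\hat\phi^k=\phi^k-\phi^{k+1}$ and $\hat\eta^k=\eta^k-\eta^{k+1}$. In $H=K\times K\times K_0$, set $\omega=(2\phi,0,0)$ and
\[
a^k=(\hat\phi^k+\hat\eta^k,\ \eta^{k+1}-\phi^{k+1},\ -\zeta^{k+1}),\qquad u^k=(\phi^{k+1}+\eta^{k+1},\ \hat\eta^k-\hat\phi^k,\ \zeta^{k+1}).
\]
We have $\ip{u^j}{a^k}=0$ for all $j,k\ge0$. To see this, expand the first two coordinates. By \eqref{ops}, the terms that involve only $\phi^j,\phi^k$ add up to $\ip{\zeta^{j+1}}{\zeta^{k+1}}$, and those that involve only $\eta^j,\eta^k$ add up to zero. The mixed terms cancel because $S$ commutes with $I-S$.

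Let $\mathcal C$ be the closed convex hull of $\{0,a^0,a^1,\dots\}$. Take $H_1=K_0$, $H_2=H$, $H_3=K$, $b=0$, and
\begin{gather*}
f_1=\tfrac12\|\cdot\|^2,\qquad f_2=\iota_{\mathcal C}-\ip{\omega}{\cdot},\qquad f_3=0,\\
L_1x_1=(0,0,x_1),\qquad L_2=I,\qquad L_3x_3=(0,x_3,0).
\end{gather*}
With the parameters of Theorem \ref{sharp}, the iterates are
\begin{equation}\label{iter}
w^k=(\phi^k+\eta^k,0,\zeta^k)-\omega,\qquad x_1^{k+1}=\zeta^k,\qquad x_2^{k+1}=a^k,\qquad x_3^k=\phi^k-\eta^k.
\end{equation}
Indeed, these formulas give $w^0=0$, $x_3^0=0$ and $x_1^{k+1}=L_1^*w^k$. They give $w^k-r^k=u^k-\omega$, which belongs to $\partial f_2(a^k)$ because $u^k\perp\mathcal C$. They also give $w^{k+1}=w^k-r^k-L_3(x_3^{k+1}-x_3^k)$ and $L_3^*w^{k+1}=0$. These are the multiplier update and the optimality conditions of the subproblems, whose solutions are unique.

Note also that $\mathcal L(x,-\omega)=\frac12\|x_1\|^2+\iota_{\mathcal C}(x_2)$. Thus $d(-\omega)=0=F(0)$.

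\subsection{Choice of the profile}

For an integer $N\ge16$ and $\epsilon>0$, take $\phi(t)=\epsilon\,\varphi(t-N)$, where
\[
\varphi(t)=\max\{0,\log(N/|t|)\}=\int_0^N\mathbf 1_{\{|t|<h\}}\frac{dh}h.
\]
We claim that, for an absolute constant $c_0$,
\begin{equation}\label{block}
\|\omega\|^2=16\epsilon^2N,\qquad f_2\ge-2c_0\epsilon^2,\qquad\|x_1^{2N+2}\|\ge\tfrac1{12}\epsilon\log N.
\end{equation}
The first statement follows from $\int_0^1\log^2t\,dt=2$.

For the second, let $c(n)=\ip{\phi}{R^n\phi}$. The integral representation of $\varphi$ gives
\[
c(n)-c(n+1)=\epsilon^2\int_n^{n+1}\!\!\int_0^N\big(\varphi(t-h)-\varphi(t+h)\big)\frac{dh}h\,dt.
\]
For $t,h>0$, we have $0\le\varphi(t-h)-\varphi(t+h)\le\log\frac{t+h}{|t-h|}$. Rescaling $h$, we obtain
\[
c(n)-c(n+1)\le c_0\epsilon^2,\qquad c_0=\int_0^\infty\log\frac{1+h}{|1-h|}\,\frac{dh}h<\infty.
\]
Let $B_k$ be a binomial random variable with parameters $(k,\frac12)$, so that $S^k=\mathbb E R^{B_k}$. Then
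\[
\ip{\omega}{a^k}=4\ip{\phi}{S^k(I-S)\phi}=2\,\mathbb E\big[c(B_k)-c(B_k+1)\big]\le2c_0\epsilon^2.
\]
This bound extends to $\mathcal C$, which proves the second statement.

For the third, Chebyshev's inequality gives $\mathbb P(|B_{2N}-N|\le\sqrt N)\ge1/2$. Hence, for $t\in(0,1)$,
\[
\phi^{2N}(t)=\mathbb E\,\phi(t+B_{2N})\ge\frac\epsilon2\log\frac N{\sqrt N+1}\ge\frac\epsilon8\log N.
\]
Since $x_1^{2N+2}=\Lambda\phi^{2N}/\sqrt2$, \eqref{block} follows.

\subsection{The direct sum and discussion}

For $j\ge2$, consider the basic problem with $N_j=2^{2^j}$ and $\epsilon_j=2^{-qj}$. Denote its second function by $f_{2,j}$ and its vector $\omega$ by $\omega_j$. Form the Hilbert direct sum of these problems. Since $f_{2,j}\ge-2c_0\epsilon_j^2$, $f_{2,j}(0)=0$ and $\sum\epsilon_j^2<\infty$, the separable sum $f_2=\sum_jf_{2,j}$ is proper, convex and lower semicontinuous. The subproblems have unique solutions and separate over $j$. So each component of the iterates is given by \eqref{iter}.

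For large $T$, let $w_T$ have component $-\omega_j$ when $N_j\le\sqrt T$, and component $0$ otherwise. By \eqref{block},
\[
\|w_T\|^2\le32\sqrt T,\qquad d(w_T)\ge-2c_0\sum_{N_j>\sqrt T}\epsilon_j^2\ge-C(\log T)^{-2q}.
\]
As $x=0$ is feasible and $F(0)=0$, weak duality gives $v(P)=v(D)=0$. Hence $x=0$ is a solution and $x_1^*=0$. The pair $(0,w_T)$ shows that $E(T)=O((\log T)^{-2q})$. Finally, the $j$th component gives
\[
\|x_1^{2N_j+2}\|\ge\tfrac1{12}(\log2)^q(\log N_j)^{1-q}.
\]
This proves Theorem \ref{sharp}.\qed

\medskip
The parameters of Theorem \ref{sharp} satisfy (A3). For every $q$, the lower bound matches Theorem \ref{main}(ii) along a subsequence, up to a constant. The case $q=1$ shows that $o(1/\log^2T)$ cannot be weakened to $O(1/\log^2T)$. For $q<1$ the first block is unbounded, so Theorem \ref{main}(i) fails in infinite dimensions.

\section{Conclusions}

We have extended the strong convergence theorem of Yang, Tang and Peng to problems without a saddle point, including inconsistent ones. With finitely many scalar constraints, it is enough that the closest feasible problem has a finite value and no duality gap. In general Hilbert spaces, the sharp threshold for the regularized gap is $1/\log^2T$. Without a saddle point, we make no claim about the convergence of the second and third blocks, and we obtain the objective values only in the mean. Our proof also leaves two questions about the first block.

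\medskip\noindent\textbf{Question 1.} \textit{Lemma \ref{rank} contributes a factor $\dim H$ to the constant in Theorem \ref{main}(i). For normalized data, what is the best dependence on the dimension?}

\medskip\noindent\textbf{Question 2.} \textit{Suppose that $v(D)$ is finite and $v(D)<v(P)$. Under which conditions does $\{x_1^k\}$ converge, and what is its limit?}

\end{document}
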